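# Distributed Riemannian Optimization with Random Shuffling: Curvature-Free Rates and an Exponential Barrier for Fréchet-Mean Gossip

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space and on the Stiefel manifold, SGD with random shuffling finds an $\epsilon$-stationary point of a smooth nonconvex sum of $N$ losses with $O(\sqrt N\epsilon^{-3})$ gradient evaluations when $\epsilon$ is small. We study how much geometry this guarantee needs. For geodesically $L$-smooth losses with bounded variance, we prove that the single-machine and centralized algorithms, run with the exponential map, satisfy the Euclidean bound on **every complete Riemannian manifold**, with absolute constants.

For decentralized learning with Fréchet-mean gossip and bounded gradients, we prove the same bound plus a network term of Euclidean order, up to logarithms. This holds on every Hadamard manifold. Below a stepsize threshold, it also holds whenever the curvature is bounded above and the injectivity radius is bounded below. Without any such condition, gossip is exponentially slower. On a five-node ring with the best constant stepsize at most $1/L$, its worst-case iteration complexity over all complete manifolds is $\exp(\Theta(\epsilon^{-2}))$.

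## 1 Introduction

Subspace estimation, covariance modeling and hyperbolic embedding are optimization problems on curved spaces. Riemannian SGD [Bonnabel, 2013] solves them by moving along geodesics. In practice the data are usually read in shuffled order, once per epoch. The benefit comes from a cancellation: at a fixed point, the sampling errors of an epoch add up to zero. On a manifold, the steps of an epoch belong to different tangent spaces and cannot be added.

Distributed learning relies on a second cancellation. In Euclidean space, averaging with neighbors preserves the mean of the workers' parameters, so this mean behaves like the iterate of a central server. Fréchet means, the intrinsic replacement for averages, have no such conservation law.

We consider the problem

$$\min_{x\in\mathcal M} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1K\sum_{j=1}^K F_{ij}(x).\tag{1}$$

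Here $\mathcal M$ is a complete, connected, finite-dimensional Riemannian manifold. Each of the $n$ workers holds $K$ losses, and $N=nK$. The losses may be nonconvex.

[Xian and Huang] analyzed random shuffling for (1) on the Stiefel manifold and identified the failure of additivity as the main obstacle. Their analysis uses the ambient matrix space, and their constants depend on it. This leaves open whether shuffling and distribution owe their benefits to a well-behaved geometry. We find that the answer differs between a server and gossip. Our contributions are as follows.

- **With a server, no geometric condition is needed.** For smooth losses with bounded variance, shuffled SGD has the Euclidean guarantee on every complete manifold, including linear speedup in the leading term. We assume no bound on curvature, injectivity radius, diameter or gradients (Theorem 1).
- **For gossip, no lower curvature bound is needed.** With bounded gradients and spectral gap $1-\lambda$, the additional error is $\tilde O((1-\lambda)^{-2})$ times the squared stepsize. An upper curvature bound and the injectivity radius enter only through the admissible stepsize, and on Hadamard manifolds they do not enter at all (Theorem 2).
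- **On arbitrary manifolds, gossip is exponentially slower.** With bounded gradients and a symmetric mixing matrix, $\exp(O(\epsilon^{-2}))$ iterations always suffice (Theorem 3). On a five-node ring, $\exp(\Omega(\epsilon^{-2}))$ can be necessary for every constant stepsize at most $1/L$, even with a common initial point and exact local gradients (Theorem 4).

## 2 Preliminary

### 2.1 Riemannian Optimization

We write $d$ for the distance and $\nabla$ for the Riemannian gradient and covariant derivative. The exponential map is $\mathrm{Exp}$, with local inverse $\mathrm{Log}$. A Hadamard manifold is complete, simply connected and nonpositively curved. Standard geometric facts can be found in [Petersen, 2016]. Unless stated otherwise, $c$ and $C$ are sufficiently small and sufficiently large absolute constants, and $a\lesssim b$ means $a\le Cb$.

Many Riemannian analyses use a comparison inequality with a curvature-dependent constant [Zhang and Sra, 2016]. Curvature-free rates are known in other settings, including recursive variance reduction [Zhang *et al.*, 2018] and convex problems on Hadamard manifolds [Shu *et al.*, 2025]. The stochastic methods in these works sample independently, so they do not need errors to cancel over an epoch.

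We use flows in place of triangle comparison. Call a $C^1$ vector field $V$ *$\ell$-Lipschitz* if $\|\nabla V\|_{\rm op}\le\ell$. Then $\|V\|$ is an $\ell$-Lipschitz function, so the flow of $V$ exists for all time. We denote it by $e^{tV}$. By Grönwall's inequality, its differential $(e^{tV})_*$ has norm at most $e^{\ell|t|}$, and $\|V\|$ changes by at most this factor along a flow line.

**Lemma 1.** *Let $U,V$ be $\ell$-Lipschitz fields on a complete manifold, with $\ell\le1$.*

*(a) $d(\mathrm{Exp}_xV(x),e^Vx)\le2\ell\|V(x)\|$.*

*(b) $d(e^Ve^Ux,e^{U+V}x)\lesssim\ell(\|U(x)\|+\|V(x)\|)$.*

*(c) If $V=\nabla h$ and $\|V\|\le v$ everywhere, then for all $p,q$,*

$$d(q,e^Vp)^2=d(q,p)^2+2(h(p)-h(q))+\|V(p)\|^2+O\big(\ell(d(q,p)^2+v^2)\big).$$

Thus smoothness of the losses forces the manifold to be nearly flat in the directions of their gradients. Parts (a) and (b) are intrinsic forms of classical Euler and Lie–Trotter estimates; see [Rampazzo and Sussmann, 2007] for commutators of Lipschitz flows. Part (c) is an elementary relative of the almost-Pythagorean theorem of [Cheeger and Colding, 1996].

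### 2.2 Decentralized Optimization

Workers communicate according to a doubly stochastic matrix $W$ with spectral gap $1-\lambda$. In Euclidean decentralized SGD with stepsize $\gamma$, heterogeneous data add $O(\gamma^2/(1-\lambda)^2)$ to the squared gradient norm [Koloskova *et al.*, 2020]. An extrinsic method for the Stiefel manifold is given in [Chen *et al.*, 2021].

Gossip by Fréchet means contracts the variance on Hadamard manifolds [Chen and Sun, 2024]. It gives curvature-free regret for horospherically convex losses [Cai *et al.*, 2026]. For smooth nonconvex losses, [Nguyen and Uribe, 2026] prove $O(\epsilon^{-4})$ iteration complexity on bounded convex domains with two-sided curvature bounds. Loops can trap consensus dynamics that start in a twisted configuration [Markdahl, 2021]. Our lower bound uses such a configuration, but the algorithm creates it from exact consensus.

### 2.3 Random Shuffling

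The Euclidean complexity $O(N\epsilon^{-2}+\sqrt N\epsilon^{-3})$ is due to [Mishchenko *et al.*, 2020]. Centralized and decentralized versions are studied in [Yun *et al.*, 2022; Huang *et al.*, 2023]. These proofs write an epoch as a sum of steps.

We instead merge steps in pairs, then merge pairs of pairs, until the epoch becomes a single flow. That flow is the gradient flow of $f$, whatever the permutation. The scheme follows the sewing arguments of rough path theory [Brault and Lejay, 2019].

## 3 Algorithms

Let $\eta$ be the learning rate and $\gamma=\eta/K$ the stepsize. Iterations are numbered globally, so epoch $t$ consists of $k=tK,\dots,tK+K-1$. At the start of each epoch, every worker draws an independent uniform permutation of its data. Let $\pi_i(k)$ be the sample read by worker $i$ at iteration $k$, and define the fields

$$V_i^k=-\gamma\nabla F_{i,\pi_i(k)},\qquad \bar V^k=\frac1n\sum_{i=1}^nV_i^k.$$

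Over any epoch, the fields $\bar V^k$ sum to $-\eta\nabla f$.

### 3.1 Centralized Algorithm

Algorithm 1 is CRSGD-R of [Xian and Huang], with the exponential map as retraction. The single-machine algorithm RSGD-R is the case $n=1$.

> **Algorithm 1** (CRSGD-R). **Input:** $x^0$, $\eta$.
>
> For $k=0,\dots,KT-1$:
> 1. Worker $i$ sends $V_i^k(x^k)$ to the server.
> 2. The server broadcasts $x^{k+1}=\mathrm{Exp}_{x^k}\bar V^k(x^k)$.

### 3.2 Decentralized Algorithm

The decentralized algorithm of [Xian and Huang] averages in the ambient space. We use the intrinsic consensus step of [Chen and Sun, 2024; Nguyen and Uribe, 2026] instead, and keep the name DRSGD-R. The minimizer in step 2 always exists, and ties are broken by any fixed rule.

> **Algorithm 2** (DRSGD-R with Fréchet means). **Input:** $x_1^0=\dots=x_n^0=x^0$, $\eta$, $W$.
>
> For $k=0,\dots,KT-1$, each worker $i$:
> 1. sends $y_i^k=\mathrm{Exp}_{x_i^k}V_i^k(x_i^k)$ to its neighbors;
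> 2. sets $x_i^{k+1}\in\arg\min_x\sum_jW_{ij}\,d(x,y_j^k)^2$.

## 4 Convergence Analysis

All proofs are in the appendices.

### 4.1 RSGD-R and CRSGD-R

**Assumption 1.** *(Lower Bound) $f^*=\inf f$ is finite, and $f(x^0)-f^*\le\Delta$.*

**Assumption 2.** *(Geodesic Smoothness) Each $F_{ij}$ is $C^2$, and $\nabla F_{ij}$ is $L$-Lipschitz on $\mathcal M$.*

**Assumption 3.** *(Bounded Variance) $\frac1N\sum_{i,j}\|\nabla F_{ij}(x)-\nabla f_i(x)\|^2\le\sigma^2$ for all $x$.*

**Theorem 1.** *Let $\mathcal M$ be any complete manifold, and let Assumptions 1–3 hold. If $\eta\le c/L$, then Algorithm 1 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^{tK})\|^2\le\frac{2\Delta}{\eta T}+C\,\frac{\eta^2L^2\sigma^2}{N}.$$

**Remark 1.** Take $\eta\asymp\min\{1,\sqrt N\epsilon/\sigma\}/L$. The right side is then at most $\epsilon^2$ after

$$O\big(N+L\Delta(N\epsilon^{-2}+\sigma\sqrt N\epsilon^{-3})\big)$$

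gradient evaluations, shared equally among the workers. This is the Euclidean bound. The constant $L$ of a particular loss may depend on the metric, but geometry has no further cost.

**Remark 2.** Suppose the gradients are bounded by $G$ and a retraction satisfies $d(R_xu,\mathrm{Exp}_xu)\le M\|u\|^2$. Then the hypothesis of Lemma 4 below holds with $L+MG$ in place of $L$, and so does Theorem 1. This covers every smooth retraction on a compact manifold, including the Stiefel manifold.

### 4.2 DRSGD-R

**Assumption 4.** *(Bounded Gradient) $\|\nabla F_{ij}(x)\|\le G$ for all $i,j,x$.*

**Assumption 5.** *(Spectral Gap) $W$ is nonnegative and doubly stochastic, and $\lambda=\|W-J\|_2<1$, where $J=\mathbf 1\mathbf 1^\top/n$.*

The matrix need not be symmetric. Define

$$\tau=\Big\lceil\frac{\log(4\sqrt n)}{1-\lambda}\Big\rceil,\qquad\bar\tau=\tau\log(4n)\log(4\tau).$$

Both equal $(1-\lambda)^{-1}$ up to logarithms. Suppose the sectional curvature is at most $\kappa\ge0$ and the injectivity radius is at least $\iota\in(0,\infty]$. Our stepsize condition is

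$$\gamma\le c\min\Big\{\frac1{KL},\ \frac1{\bar\tau L},\ \frac{\iota}{\tau G},\ \frac{L}{\kappa\tau^2G^2}\Big\}.\tag{2}$$

On a Hadamard manifold, $\kappa=0$ and $\iota=\infty$, so the last two terms disappear. The next lemma replaces the missing conservation law.

**Lemma 2.** *Let Assumptions 2, 4, 5 and condition (2) hold. For every data order there are points $z_k$ with $z_0=x^0$ and*

$$\max_i d(x_i^k,z_k)\lesssim\tau\gamma G,\qquad d\big(z_{k+1},e^{\bar V^k}z_k\big)\lesssim\bar\tau\gamma^2LG.$$

*The point $z_k$ depends only on the samples read before iteration $k$.*

**Theorem 2.** *Let $\mathcal M$ be complete, with sectional curvature at most $\kappa$ and injectivity radius at least $\iota$. Under Assumptions 1–5 and condition (2), Algorithm 2 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\max_i\|\nabla f(x_i^{tK})\|^2\le\frac{4\Delta}{\eta T}+C\eta^2L^2\Big(\frac{\sigma^2}{N}+\frac{\bar\tau^2G^2}{K^2}\Big).$$

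**Remark 3.** For $\epsilon\le G$, the resulting number of iterations is

$$O\Big(K+\frac{L\Delta}{\epsilon^3}\Big(\sigma\sqrt{\tfrac Kn}+\bar\tau G\Big)+\frac{\Delta}{\epsilon^2}\Big(KL+\frac{\tau G}{\iota}+\frac{\kappa\tau^2G^2}{L}\Big)\Big).$$

The leading term contains no geometric quantity. It matches the centralized one when $K\gtrsim n\bar\tau^2G^2/\sigma^2$.

We next remove all geometric conditions.

**Theorem 3.** *Let $\mathcal M$ be any complete manifold. Let Assumptions 1, 2, 4 and 5 hold with $W$ symmetric. There is a constant $C_W$, depending only on $W$, such that for $\gamma\le1/(C_WL)$ and all permutations, Algorithm 2 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\max_i\|\nabla f(x_i^{tK})\|^2\le\frac{\Delta}{\eta T}+C_W\,\eta LG^2e^{C_W\eta LT}.$$

**Theorem 4.** *Let $n=5$ and $W_{i,i\pm1}=1/2$, with indices modulo 5. Let $K\ge1$ and $0<\epsilon^2\le cL\Delta$. There are a complete three-dimensional manifold, an initial point, and losses satisfying Assumptions 1–4 with $\sigma=0$ and $G=3\epsilon$, such that for every constant stepsize $\gamma\le1/L$, Algorithm 2 has*

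$$\|\nabla f(x_i^k)\|=2\epsilon\qquad\text{for all }i\text{ and all }k\le\exp(cL\Delta/\epsilon^2).$$

**Remark 4.** In Theorem 3, take $\eta T=2\Delta/\epsilon^2$ with $\epsilon\le G$. Its right side is at most $\epsilon^2$ once

$$T\ge4C_WL\Delta G^2\epsilon^{-4}\exp(2C_WL\Delta/\epsilon^2).$$

For this ring and fixed $K,L,G,\Delta$, the worst-case complexity is therefore $\exp(\Theta(\epsilon^{-2}))$. By contrast, Algorithm 1 solves the instance of Theorem 4 in $O(L\Delta/\epsilon^2)$ epochs. The lower bound concerns Algorithm 2. A network that aggregates gradients exactly along a spanning tree can simulate the server.

### 4.3 Comparisons with Related Works

Table 1 lists the error added to $O(1/(\eta T))$ in each bound. Theorem 1 extends the centralized result of [Xian and Huang] to all complete manifolds and removes its gradient bound.

Their decentralized bound contains the square of a constant of order $(1-\lambda)^{-2}$, which also grows with the number of columns of the Stiefel matrices. Theorem 2 applies to the Stiefel manifold, with the intrinsic consensus step. It halves the exponent of the spectral gap and removes the dimension factor from the bound.

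| Result | Setting | Manifold | Error term |
|---|---|---|---|
| [Mishchenko *et al.*, 2020] | single-machine | Euclidean | $\eta^2/N$ |
| [Xian and Huang] | centralized | Stiefel | $\eta^2/N$ |
| **Theorem 1** | centralized | any complete | $\eta^2/N$ |
| [Xian and Huang] | decentralized | Stiefel | $\frac{\eta^2}N+\frac{\eta^2}{(1-\lambda)^4K^2}$ |
| **Theorem 2** | decentralized | Hadamard, or any under (2) | $\frac{\eta^2}N+\tilde O\big(\frac{\eta^2}{(1-\lambda)^2K^2}\big)$ |
| **Theorem 3** | decentralized, symmetric $W$ | any complete | $\eta\,e^{O(\eta T)}$ |

Table 1: Nonconvex guarantees with random shuffling, suppressing $L,G,\sigma,\Delta$ and $C_W$.

## 5 Conclusion

For geodesically smooth nonconvex losses with bounded variance, random shuffling with a server keeps its Euclidean guarantee on every complete manifold. With bounded gradients, Fréchet-mean gossip tolerates arbitrary negative curvature on Hadamard manifolds, but short loops can slow it down exponentially. Our decentralized results assume exact Fréchet means and constant stepsizes. We do not know whether the logarithms in Theorem 2 or the curvature term in (2) are necessary.

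## A Estimates for Flows

**Proof of Lemma 1.** Let $\alpha$ be a $C^1$ curve on $[0,1]$. The curve $t\mapsto e^{(1-t)V}\alpha(t)$ joins $e^V\alpha(0)$ to $\alpha(1)$, with velocity $(e^{(1-t)V})_*(\dot\alpha-V(\alpha))$. Hence, for any Lipschitz constant $\ell$,

$$d(\alpha(1),e^V\alpha(0))\le e^\ell\int_0^1\|\dot\alpha-V(\alpha)\|\,dt.\tag{3}$$

(a) Take $\alpha(t)=\mathrm{Exp}_x(tV(x))$. Its velocity is parallel, so $\|\dot\alpha-V(\alpha)\|\le\ell t\|V(x)\|$. Apply (3).

(b) The function $P=\|U\|+\|V\|$ is $2\ell$-Lipschitz and bounds the speed of both flows. Thus $P(e^{sV}e^{tU}x)\le e^4P(x)$ for $s,t\in[0,1]$.

Fix $t$, and put $y=e^{tU}x$ and $Y(s)=(e^{sV})_*U(y)$. The covariant derivative of $Y$ is $\nabla_YV$, and $\|Y\|\le e\|U(y)\|$. So $Y(s)-U(e^{sV}y)$ vanishes at $s=0$ and has covariant derivative of norm $\lesssim\ell P(x)$.

The curve $\alpha(t)=e^{tV}e^{tU}x$ has velocity $V(\alpha)+Y(t)$. Therefore $\|\dot\alpha-(U+V)(\alpha)\|\lesssim\ell P(x)$. Apply (3) to $U+V$.

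(c) Let $\alpha$ be a minimizing geodesic from $q$ to $p$. The curve $e^{tV}\alpha(t)$ joins $q$ to $e^Vp$, with velocity $(e^{tV})_*(\dot\alpha+V(\alpha))$. Its energy gives

$$d(q,e^Vp)^2\le e^{2\ell}\Big[d(q,p)^2+2(h(p)-h(q))+\int_0^1\|V(\alpha)\|^2dt\Big].$$

The bracket lies in $[0,(d(q,p)+v)^2]$, and $\|V(\alpha)\|^2$ is within $2\ell v\,d(q,p)$ of $\|V(p)\|^2$. This proves the upper estimate.

For the lower estimate, apply the upper one to $-V$ at $p'=e^Vp$. Both $h(p')-h(p)$ and $\|V(p')\|^2$ equal $\|V(p)\|^2+O(\ell v^2)$, and $d(q,p')\le d(q,p)+v$. Rearranging proves the claim. ∎

A *level-$j$ block* of the integer interval $[0,m)$ is a nonempty set $[a2^j,(a+1)2^j)\cap[0,m)$. Two consecutive level-$j$ blocks $I,I'$ are *siblings* if their union is a level-$(j+1)$ block. For a sequence of fields $Z_k$, write $Z_I=\sum_{k\in I}Z_k$.

**Lemma 3.** *Suppose each $Z_I$ is $\ell_I$-Lipschitz and $\sum_{j:2^j<m}\max_{I\text{ of level }j}\ell_I\le1$. For any points $q_0,\dots,q_m$,*

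$$d\big(q_m,e^{Z_{[0,m)}}q_0\big)\lesssim\sum_{k<m}d(q_{k+1},e^{Z_k}q_k)+\sum_{\text{siblings}}(\ell_I+\ell_{I'})\big(\|Z_I(q_{\min I})\|+\|Z_{I'}(q_{\min I})\|\big).$$

**Proof.** For $I=[a,b)$, put $\mathrm{err}(I)=d(q_b,e^{Z_I}q_a)$. For siblings,

$$\mathrm{err}(I\cup I')\le\mathrm{err}(I')+e^{\ell_{I'}}\mathrm{err}(I)+d\big(e^{Z_{I'}}e^{Z_I}q_a,e^{Z_I+Z_{I'}}q_a\big).$$

Bound the last term by Lemma 1(b) and unroll the recursion. Each term is amplified at most once per level, by a total factor of at most $e$. ∎

## B Proof of Theorem 1

From now on, $\ell=\gamma L$.

**Lemma 4.** *Let Assumptions 2 and 3 hold, with $\eta L\le c$. Fix $z_0$ and $\delta\ge0$. Suppose that $z_1,\dots,z_K$ are functions of the permutations of one epoch, and that*

$$d\big(z_{k+1},e^{\bar V^k}z_k\big)\le2\ell\|\bar V^k(z_k)\|+\delta.$$

*Then, with $g=\|\nabla f(z_0)\|$,*

$$\mathbb Ef(z_K)\le f(z_0)-\frac\eta2g^2+C\eta\Big(\frac{\eta^2L^2\sigma^2}N+\frac{\delta^2}{\gamma^2}\Big).$$

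**Proof.** Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$ and $A=\eta(g+\sigma/\sqrt N)$.

For each worker, the vectors $\nabla F_{ij}(z_0)-\nabla f_i(z_0)$ sum to zero over $j$. Hence those at two different positions of a uniform permutation have nonpositive expected inner product. Since the workers are independent, every interval $I$ satisfies

$$|\bar V_I(z_0)|_2\le\gamma|I|g+\gamma\sigma\sqrt{|I|/n}\le A\sqrt{|I|/K}.$$

Let $\varrho=\max_k|d(z_k,z_0)|_2$, which is finite, and let $B=A+\eta L\varrho$. The function $\|\bar V_I\|$ is $|I|\ell$-Lipschitz for every outcome. So $|\bar V_I(z_k)|_2\le B\sqrt{|I|/K}$ for all $I$ and $k$.

Put $r_m=d(z_m,e^{\bar V_{[0,m)}}z_0)$. There are at most $K/2^j$ sibling pairs at level $j$. Lemma 3 and Minkowski's inequality give

$$|r_m|_2\lesssim K\delta+\sqrt K\ell B+\sum_{2^j<K}\frac K{2^j}\,2^j\ell\,B\sqrt{2^j/K}\lesssim K\delta+\eta LB.$$

Consequently $\varrho\lesssim A+K\delta+\eta LB$. Substituting into the definition of $B$ and using $\eta L\le c$ gives $B\lesssim A+K\delta$. Therefore

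$$|r_K|_2\lesssim\eta\big(\eta Lg+\eta L\sigma/\sqrt N+\delta/\gamma\big).\tag{4}$$

Now $r_K=d(z_K,\hat z)$, where $\hat z=e^{-\eta\nabla f}z_0$. Along this flow, $\|\nabla f\|$ stays between $e^{-\eta L}g$ and $e^{\eta L}g$. Thus $f(\hat z)\le f(z_0)-\frac34\eta g^2$, and

$$f(z_K)\le f(\hat z)+2gr_K+\tfrac L2r_K^2\le f(z_0)-\tfrac58\eta g^2+9r_K^2/\eta.$$

Take expectations, insert (4), and absorb the term $C\eta(\eta L)^2g^2$. ∎

By Lemma 1(a), Algorithm 1 satisfies the hypothesis of Lemma 4 with $\delta=0$. Apply the lemma to each epoch conditionally on the past, and sum. This proves Theorem 1. ∎

## C Proofs of Lemma 2 and Theorem 2

Fix the data order and let $v=\gamma G$. Condition (2) gives

$$\bar\tau\ell\le c,\qquad \tau v\le c\iota,\qquad \kappa\tau^2v^2\le c\ell.$$

The definition of $\tau$ gives $\sqrt n\lambda^\tau\le1/4$ and $\tau\ge(1-\lambda)^{-1}$.

### C.1 Local means and consensus

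We use a standard estimate [Karcher, 1977]. Suppose the points $y_j$ lie in $B(q,R)$ with $R=200\tau v$, and $x$ is their Fréchet mean with weights $w_j$. Then, for some $\omega=1+O(\ell)$,

$$d(x,q)\le\omega\Big\|\sum_jw_j\mathrm{Log}_qy_j\Big\|,\qquad\mathrm{Log}_q\text{ is }\omega\text{-Lipschitz on }B(q,R).\tag{5}$$

Indeed, comparing objective values shows that $d(x,q)\le2R$. Along the geodesic from $q$ to $x$, Hessian comparison bounds the Hessian of $\frac12d(\cdot,y_j)^2$ below by $1-C\kappa R^2$. The gradient of the Fréchet objective vanishes at $x$, which gives the first claim. The second is Rauch's comparison theorem on $B(q,2R)$. Neither uses a lower curvature bound. We may assume $\omega^{2\tau}\le2$.

Let $\mathcal B$ be the gossip map, so that $x^{k+1}=\mathcal By^k$. Write $d_\infty(y,y')=\max_jd(y_j,y'_j)$ and $\mathrm{Var}(y)=\min_q\sum_jd(q,y_j)^2$. For configurations in a common ball of radius $10\tau v$,

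$$d_\infty(\mathcal By,\mathcal By')\le\omega^2d_\infty(y,y'),\qquad\mathrm{Var}(\mathcal By)\le\omega^2\lambda^2\mathrm{Var}(y).\tag{6}$$

For the first inequality, use (5) at $q=(\mathcal By')_i$, where $\sum_jW_{ij}\mathrm{Log}_qy_j'=0$. For the second, use (5) at the uniform mean $q$ of $y$, where $\sum_j\mathrm{Log}_qy_j=0$.

Suppose $x^k\subset B(o,4\tau v)$. Comparing with the constant configuration $o$ in (6) shows that all points produced in the next $\tau$ iterations lie in $B(o,10\tau v)$. So do the configurations $\mathcal B^sx^k$ for $s\le\tau$. Then (6) yields

$$d_\infty(x^{k+\tau},\mathcal B^\tau x^k)\le2\tau v,\qquad\mathrm{Var}(\mathcal B^\tau x^k)^{1/2}\le2\lambda^\tau\sqrt n\cdot4\tau v\le2\tau v.$$

By induction, $x^k$ lies in a ball of radius $4\tau v$ whenever $\tau$ divides $k$. The next $\tau$ iterations stay in the concentric ball of radius $10\tau v$.

### C.2 A backward random walk

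Define the fields

$$U_i^k=\sum_{s=1}^k\sum_j(W^s-J)_{ij}V_j^{k-s},\qquad D_{ij}^k=U_j^k+V_j^k-\bar V^k-U_i^{k+1}.$$

The field $U_i^k$ predicts the offset of worker $i$ from a server iterate. Directly from the definitions,

$$\sum_jW_{ij}D_{ij}^k=0.\tag{7}$$

Each row of $W^s-J$ has $\ell_1$ norm at most $\min\{2,\sqrt n\lambda^s\}$. These bounds sum to at most $3\tau$. So $U_i^k$ is bounded by $3\tau v$ and is $3\tau\ell$-Lipschitz. Put $\beta=\bar\tau\tau\ell v$.

**Lemma 5.** *Let $k$ be a positive multiple of $\tau$. Suppose that $\max_jd(x_j^{k-\tau},e^{U_j^{k-\tau}}z)\le\rho\le15\tau v$, and let $z'=e^{\bar V^{k-1}}\cdots e^{\bar V^{k-\tau}}z$. Then*

$$\max_id\big(x_i^k,e^{U_i^k}z'\big)\le\rho+C\beta.$$

The proof treats iterated means as nonlinear expectations, as in [Sturm, 2002]. It also uses an entropy bound on martingale variation, as in [Neyman, 2013].

**Proof.** Let $i_0=i,i_1,\dots,i_k$ be a Markov chain with transition matrix $W$. Expectations in this proof refer to this chain. Set $q_0=e^{U_i^k}z'$, and for $s<\tau$ define

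$$D_s=D^{k-s-1}_{i_si_{s+1}},\qquad V_s=V_{i_{s+1}}^{k-s-1},\qquad q_{s+1}=e^{-V_s}\mathrm{Exp}_{q_s}D_s(q_s).$$

Let $u_s=d(x_{i_s}^{k-s},q_s)$. Let $\nu$ be the first $s<\tau$ with $u_s>100\tau v$, or $\nu=\tau$ if there is none.

*Step 1: reduction to the stopping time.* For $s<\nu$, estimate (5) applies at $q_s$. Together with (7), it gives

$$u_s\le\omega^2\,\mathbb E\big[d\big(y_{i_{s+1}}^{k-s-1},\mathrm{Exp}_{q_s}D_s(q_s)\big)\,\big|\,i_0,\dots,i_s\big].$$

By Lemma 1(a), the distance on the right is at most $2\ell v+e^\ell u_{s+1}$. Also $u_{s+1}\lesssim\tau v$. Hence $u_s\le\mathbb E[u_{s+1}\mid i_0,\dots,i_s]+C\tau\ell v$, and

$$u_0\le\mathbb Eu_\nu+C\tau^2\ell v.\tag{8}$$

*Step 2: the endpoint.* The fields $Z_s=D_s-V_s$ telescope:

$$Z_{[a,b)}=U_{i_b}^{k-b}-U_{i_a}^{k-a}-\sum_{a<s\le b}\bar V^{k-s}.$$

Put $\hat q_s=e^{Z_{[0,s)}}q_0$ and $r=d(q_\nu,\hat q_\nu)$. The bounds on the fields and Section C.1 give $d(x_{i_s}^{k-s},\hat q_s)\le50\tau v$. So if $\nu<\tau$, then $u_\nu\le2r$.

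Lemma 3 shows that $z'$ is within $C\tau^2\ell v$ of the image of $z$ under the time-one flow of $\sum_{s=1}^{\tau}\bar V^{k-s}$. Lemma 1(b) then shows that $\hat q_\tau$ is within $C\tau^2\ell v$ of $e^{U_{i_\tau}^{k-\tau}}z$. Thus, whether or not $\nu=\tau$,

$$u_\nu\le\rho+2r+C\tau^2\ell v.\tag{9}$$

It remains to prove $\mathbb Er\lesssim\beta$.

*Step 3: merging the steps of the walk.* Let $\mu_a^s$ be the conditional law of $i_s$ given $i_0,\dots,i_a$. It is a martingale in $a$. For $I=[a,b)\subset[0,\tau)$, the definition of $U$ gives

$$Z_I=\sum_{s=1}^k\sum_j\big(\mu_b^s(j)-\mu_a^s(j)\big)V_j^{k-s}-\sum_{s\in I}V_s.$$

Let $m_I=|I|+\sum_s\|\mu_b^s-\mu_a^s\|_1$. Then $Z_I$ is bounded by $m_Iv$ and is $m_I\ell$-Lipschitz. When $I=\{s\}$, the same bounds hold for $D_s$ and $V_s$. So Lemma 1 gives $d(q_{s+1},e^{Z_s}q_s)\lesssim m_{\{s\}}^2\ell v$.

Each summand of $m_I$ is at most $2$, and at most $2\sqrt n\lambda^{s-\tau}$ when $s>2\tau$. Hence $m_I\lesssim\tau$ for every path, and Lemma 3 applies on $[0,\nu)$. At each level, at most one block of $[0,\nu)$ is not a block of $[0,\tau)$. Therefore

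$$r\lesssim\ell v\Big(\tau^2\log(4\tau)+\sum_Im_I^2\Big),\tag{10}$$

where the sum runs over the blocks of $[0,\tau)$ at levels with $2^j\le\tau$.

*Step 4: entropy.* Fix a level, and let $H$ denote Shannon entropy. Pinsker's inequality and the martingale property give

$$\mathbb E\|\mu_b^s-\mu_a^s\|_1^2\le2\,\mathbb E\,\mathrm{KL}(\mu_b^s\|\mu_a^s)=2\,\mathbb E\big[H(\mu_a^s)-H(\mu_b^s)\big].$$

Over the blocks of this level, the right side telescopes to at most $2\,\mathbb E[\log n-H(\mu_\tau^s)]$. This is at most $2\log n$. For $s>\tau$ it is also at most $2n\lambda^{2(s-\tau)}$, because KL divergence is bounded by $\chi^2$ divergence. By Minkowski's inequality,

$$\Big(\mathbb E\sum_{I\text{ of this level}}m_I^2\Big)^{1/2}\le\tau+2\tau\sqrt{2\log n}+\sum_{s>2\tau}\sqrt{2n}\,\lambda^{s-\tau}\lesssim\tau\sqrt{\log(4n)}.$$

There are $O(\log(4\tau))$ levels, so (10) gives $\mathbb Er\lesssim\beta$. Combine this with (8) and (9). ∎

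### C.3 Construction of the virtual sequence

For $k$ divisible by $\tau$, define

$$Q_k(z)=\max_id\big(e^{-U_i^k}x_i^k,z\big).$$

By Section C.1, some point $o_k$ has $Q_k(o_k)\le R_0:=7\tau v$. We construct $z_k$ together with a point $\hat z_k$ such that

$$Q_k(\hat z_k)\le2R_0,\qquad d(z_k,\hat z_k)\lesssim\beta.\tag{11}$$

Start with $z_0=\hat z_0=x^0$. Given (11), let $\alpha:[0,1]\to\mathcal M$ be the minimizing geodesic from $z_k$ to $\hat z_k$, and set

$$z_{k+s}=e^{\bar V^{k+s-1}}\cdots e^{\bar V^k}\alpha(s/\tau),\qquad1\le s\le\tau.$$

The composed flows are $e^{\tau\ell}$-Lipschitz. Hence, for $0\le s<\tau$,

$$d\big(z_{k+s+1},e^{\bar V^{k+s}}z_{k+s}\big)\lesssim\beta/\tau=\bar\tau\ell v.$$

All these points lie within $C\tau v$ of the workers.

Apply Lemma 5 with $z=\hat z_k$ and $\rho=2R_0e^{3\tau\ell}$, so that $z'=z_{k+\tau}$. It gives $Q_{k+\tau}(z')\le2R_0+u$ with $u=C\beta\le R_0$.

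Define $\hat z_{k+\tau}$ by moving from $z'$ toward $o_{k+\tau}$ by the fraction $u/(R_0+u)$. Distance functions are convex at distances below $\min\{\iota,\pi/(2\sqrt\kappa)\}$, so $Q_{k+\tau}$ is convex along this segment. It follows that $Q_{k+\tau}(\hat z_{k+\tau})\le2R_0$. The segment has length at most $3R_0+u$, so the move has length at most $3u$. This restores (11).

Each $z_k$ uses only fields with iteration index below $k$. Lemma 2 follows. ∎

For Theorem 2, apply Lemma 4 to $(z_k)$ in each epoch, conditionally on the past, with $\delta=C\bar\tau\gamma^2LG$. Sum over the epochs and use

$$\max_i\|\nabla f(x_i^k)\|^2\le2\|\nabla f(z_k)\|^2+C(L\tau v)^2.\qquad∎$$

## D Proof of Theorem 3

In this appendix, constants may depend on $W$. We keep the fields $U_i^k$ and $D_{ij}^k$. Their bounds and identity (7) require no geometric assumption. Put $p_i^k=e^{-U_i^k}x_i^k$.

*Step 1: removing the offsets from the Fréchet objective.* Fix $i$ and $k$, and let $S=e^{U_i^{k+1}}e^{\bar V^k}$. Both $S$ and $S^{-1}$ are $(1+C\ell)$-Lipschitz. Lemma 1(a,b) gives $d(y_j^k,Se^{D_{ij}^k}p_j^k)\lesssim\ell v$.

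Write $D_{ij}^k=\nabla h_j$. By Lemma 1(c), for every $q$,

$$d(Sq,y_j^k)^2=d(q,p_j^k)^2+2h_j(p_j^k)-2h_j(q)+\|D_{ij}^k(p_j^k)\|^2+O\big(\ell(d(q,p_j^k)^2+v^2)\big).$$

By (7), the function $\sum_jW_{ij}h_j$ is constant. Set $\Phi_i(q)=\sum_jW_{ij}d(q,p_j^k)^2$. Then

$$\sum_jW_{ij}d(Sq,y_j^k)^2=\Phi_i(q)+b_i+O\big(\ell(\Phi_i(q)+v^2)\big),$$

where $b_i$ does not depend on $q$. The left side is minimized at $q=e^{-\bar V^k}p_i^{k+1}$. Therefore

$$\Phi_i\big(e^{-\bar V^k}p_i^{k+1}\big)\le(1+C\ell)\Phi_i(q)+C\ell v^2\qquad\text{for all }q.\tag{12}$$

*Step 2: disagreement.* Let $E_k=\sum_{i,j}W_{ij}d(e^{-\bar V^k}p_i^{k+1},p_j^k)^2$. Taking $q=x^0$ in (12) gives $E_0\lesssim\ell v^2$. For $k\ge1$, take $q=e^{\bar V^{k-1}}p_i^{k-1}$ and sum over $i$. Symmetry of $W$ gives

$$E_k\le(1+C\ell)E_{k-1}+C\ell v^2.$$

Thus $E_k\lesssim v^2e^{Ck\ell}$. With $\varrho=ve^{C\eta LT}$, we obtain $d(x_i^{k+1},x_j^k)\lesssim\varrho$ whenever $W_{ij}>0$ and $k<KT$.

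Since $\lambda<1$, some power $W^m$ is entrywise positive. Any two workers at time $k$ can therefore be traced back to a common point at time $\max\{k-m,0\}$. Consequently, all iterates of one epoch are within $CK\varrho$ of each other.

*Step 3: descent.* At a Fréchet mean, the weighted initial velocities of any minimizing geodesics to the data points sum to zero. Otherwise, the first variation inequality would give a descent direction. Smoothness then yields

$$f(x_i^{k+1})\le\sum_jW_{ij}f(y_j^k)+CL\varrho^2.$$

Also $f(y_j^k)\le f(x_j^k)+\langle\nabla f,V_j^k\rangle(x_j^k)+Lv^2/2$.

The function $\langle\nabla f,V_j^k\rangle$ is $2Lv$-Lipschitz. Within epoch $t$, we may thus evaluate it at any fixed $x_i^{tK}$, at a cost of $CLvK\varrho$ per step. Let $\bar f_t=\frac1n\sum_jf(x_j^{tK})$. Averaging over workers and summing over the epoch gives

$$\bar f_{t+1}\le\bar f_t-\eta\max_i\|\nabla f(x_i^{tK})\|^2+CLK^2\varrho^2.$$

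Sum over $t$ and divide by $\eta T$. ∎

## E Proof of Theorem 4

The manifold is a product of a line and a hyperbolic cusp, modified in a thin strip. Crossing the strip wraps the ring around the cusp, and gossip then holds it there. We work in normalized units and rescale at the end.

*The manifold.* Let $R\ge9$, $s=e^{-R/3}$ and $b(r)=e^{r-R}$. Choose a smooth $\psi$ supported in $(0,s)$, with $\int r\psi(r)\,dr=1$ and $|\psi|\lesssim s^{-2}$. On $\mathbb R^2\times(\mathbb R/\mathbb Z)$, with coordinates $(r,w,\theta)$, take the metric

$$dr^2+dw^2+b(r)^2\big(d\theta-w\psi(r)\,dr\big)^2.$$

Projection to the Euclidean $(r,w)$-plane is a proper Riemannian submersion, so the metric is complete. The orthonormal coframe $dr$, $dw$, $\zeta=b(d\theta-w\psi\,dr)$ satisfies

$$d\zeta=dr\wedge\zeta+b\psi\,dr\wedge dw.$$

Since $|b\psi|\lesssim1$, its connection coefficients are bounded by an absolute constant. So are the Hessians of $r$ and $w$.

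*The losses.* Choose a smooth $\phi$ with $-1\le\phi'\le0$ and $|\phi''|\le2$, such that $\phi'=-1$ on $(-\infty,R]$ and $\phi'=0$ on $[R+1,\infty)$. Label the workers $i=-2,\dots,2$, and set

$$F_{ij}=\phi(r)-\tfrac i5w,\qquad x^0=(0,0,0).$$

Then $f=\phi(r)$, $\sigma=0$, $\|\nabla F_{ij}\|\le3/2$ and $f(x^0)-f^*\le R+1$. Moreover, $\|\nabla f\|=1$ on $\{r\le R\}$. Let $C_0\ge100$ be an absolute bound on the Hessians.

The gradients are horizontal, and horizontal lifts of straight lines are geodesics. So a gradient step from $\{r\le R\}$ adds $(\gamma,\gamma i/5)$ to $(r,w)$ and adds $\int w\psi\,dr$ to $\theta$. Gossip moves worker $i$ to a midpoint of a minimizing geodesic between $y_{i-1}$ and $y_{i+1}$.

We show that, for every $\gamma\le1/100$, all iterates with $k\le e^{R/6}$ satisfy $r\le R$.

*Case 1: $\gamma\ge2s$.* We claim that before every gossip step, all workers share a coordinate $r\in[2s,R]$, and worker $i$ has $\theta=i/5$. After the first gradient step, $r=\gamma$ and $\theta=\frac i5\int r\psi\,dr=i/5$, as required.

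On $\{r\ge s\}$, put $h=1/b(r)$. The metric becomes

$$dw^2+\frac{dh^2+d\theta^2}{h^2}.$$

In this product metric, the unique minimizing geodesic between workers $i-1$ and $i+1$ projects to a circular arc of $\theta$-width $2/5$. Its midpoint has $\theta=i/5$ and height $\sqrt{h^2+1/25}$. The arc has hyperbolic length at most $2b(r)/5$.

The inequality $b(r)/5<r-s$ holds at $r=2s$ and at $r=R$. By convexity it holds between them. Thus the arc stays in $\{r>s\}$. Let $a$ be the difference of the two $w$-coordinates. Any competing curve that meets $\{r\le s\}$ has length at least

$$\sqrt{a^2+4(r-s)^2}>\sqrt{a^2+(2b(r)/5)^2}.$$

So the product geodesic is also the unique minimizer in $\mathcal M$.

The next gradient step leaves $\theta$ unchanged. The two steps together therefore act by

$$h^2\longmapsto e^{-2\gamma}\big(h^2+\tfrac1{25}\big).$$

This increasing affine contraction has fixed point $1/(25(e^{2\gamma}-1))$, which lies in $[1,1/(100s)]$. Hence it preserves the interval $[1,e^{2(R-2s)}]$, which corresponds to $r\in[2s,R]$. This proves the claim. Gossip decreases $r$, so $r\le R$ forever.

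*Case 2: $\gamma<2s$.* Let $a_k=\max_id(x_{i-1}^k,x_{i+1}^k)$. A gradient step increases this quantity by at most $3\gamma$. Gossip does not increase it, by the triangle inequality through $y_i^k$. Hence $a_k\le3\gamma k$.

Iteration $k$ therefore raises the largest $r$-coordinate by at most $\gamma+\frac32\gamma(k+1)$. After $k\le e^{R/6}$ iterations, $r\le3\gamma k^2\le6\le R$.

*Rescaling.* Multiply lengths by $2C_0\epsilon/L$ and losses by $4C_0\epsilon^2/L$. The losses become $L$-smooth, with gradients bounded by $3\epsilon$, and $\|\nabla f\|=2\epsilon$ on $\{r\le R\}$. A stepsize at most $1/L$ corresponds to a normalized stepsize at most $1/C_0\le1/100$.

Finally, choose $R=L\Delta/(4C_0\epsilon^2)-1$. The initial gap is then at most $\Delta$. For small enough $c$, we have $R\ge9$ and $R/6\ge cL\Delta/\epsilon^2$. ∎
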